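# Channel Allocation Games Below the Perfect Matching Threshold: Pure Equilibria and an Exact Condition for Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Bistritz and Leshem in which each of $N$ users picks the least interfered of its $M$ best resource elements out of $N$. They proved that the pure price of anarchy (PPoA) tends to one when the fading has an exponentially-dominated tail and $M$ is a suitable multiple of $\ln N$. We replace both hypotheses by an exact condition. Our model has independent links, $m$-dependent direct gains with $m$ fixed, a common continuous fading law, and bounded weights and SNR scales. Cross gains are positive, and their laws may depend on the link and on $N$, but not on the resource element. First we show that pure Nash equilibria exist with high probability once $M$ exceeds a constant depending only on $m$, even where no perfect matching exists. Then we prove that, for any $M\to\infty$, the PPoA tends to one in probability if and only if $U(N/M)/U(N)\to1$. Here $U(t)$ is the interference-free rate exceeded with probability $1/t$. Such an $M$ exists exactly when $U$ is slowly varying. In that case, for equal weights and SNR scales and a large constant $M$, the worst-case PPoA is $1+(2m+3+o_M(1))\ln M/M$.

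**Index Terms.** Frequency-selective channels, resource allocation, random games, price of anarchy, Ramsey theory.

## I. Introduction

Links in a large ad hoc network must divide the spectrum while each knows only its own gains and the interference it measures. Utility design addresses this by programming the devices to play a game. Since the devices cannot agree on an equilibrium, the designer needs two guarantees: pure Nash equilibria (PNE) should exist, and the worst of them should be nearly optimal.

Bistritz and Leshem [1], [2] obtained both with the M-Frequency-Selective Interference Game (M-FSIG). Each user keeps a list of its $M$ best resource elements (REs) and transmits on a listed RE with minimal interference. Their main result [1, Theorem V.3] concerns $m$-dependent fading with an exponentially-dominated tail, meaning a tail asymptotic to $\alpha x^\beta e^{-\lambda x^\gamma}$. It states that for $M=(m+1)(e+\varepsilon)\ln N$, the pure price of anarchy (PPoA) tends to one in probability, however strong the interference.

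The logarithm comes from the existence proof, which finds a perfect matching between users and listed REs. That method cannot handle much shorter lists. With independent gains about $Ne^{-M}$ REs are on no list, so for $M\ll\ln N$ some users must share. Equilibrium then depends on the cross gains, and asymmetric interference can destroy all PNE [3], [4]. For example, take three users who list the same two REs, with user $n$ hearing user $n+1$ more loudly than user $n-1$ (modulo 3). In every allocation one of them wants to move.

Related work does not settle this range. The papers [5] and [6] use perfect matchings to analyze centralized allocations, and [6] covers a broad class of tails. Auction and greedy assignments are studied in [7], and approximate equilibria of random interference games in [8]. To our knowledge, [1, Theorem V.3] is the strongest published guarantee for the worst equilibrium of the M-FSIG.

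### A. Contributions of this paper

All results are for the model of Section II, with $m$ fixed.

*1) Equilibria with Short Lists:* Theorem IV.1 shows that a PNE exists with high probability for every $M\ge M_0(m)$, with no tail assumption and no symmetry of the interference. We build small stable groups that hold more users than REs and match the other users around them. Correlation is the main obstacle, since two users who list one common RE may be forced to list several. We overcome it with Ramsey's theorem. The final matching step uses union bounds familiar from hashing [9].

*2) An Exact Condition for Optimality:* Theorem V.1 shows that, when $M\to\infty$, the PPoA tends to one if and only if $U(N/M)/U(N)\to1$, where $U$ is the rate quantile function. For the fading laws of [1], the lists may therefore grow arbitrarily slowly. The theorem also identifies all laws for which some growing $M$ works. The condition parallels Gnedenko's criterion for the relative stability of maxima [10].

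*3) The Price of Constant Lists:* For slowly varying $U$ and equal weights and SNR scales, Theorem VI.1 gives the worst-case loss $(2m+3+o_M(1))\ln M/M$ for large constant $M$. The upper bound refines the counting argument of [1, Theorem V.6]. The lower bound adapts the second moment method of Frieze [11], in the bipartite form of Perkins and Wang [12], and then turns an independent set into an exact equilibrium.

### B. Outline

Section II gives the model and Section III the game. Section IV proves existence, Section V proves the main theorem, and Section VI treats constant lists. Section VII concludes. The longer proofs are in the appendices.

## II. System Model

There are $N$ users and $N$ REs. The gain from transmitter $i$ to receiver $n$ on RE $k$ is $h_{i,n,k}$. With transmission powers $P_n$ and noise variance $N_0$, write

$$\frac{P_n|h_{n,n,k}|^2}{N_0}=\rho_nX_{n,k},\qquad g_{i,n,k}=\frac{P_i|h_{i,n,k}|^2}{N_0}\quad(i\ne n),$$

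where $\rho_n$ is a deterministic SNR scale.

### A. Channel Gain Assumptions

**Definition II.1.** Fix an integer $m\ge0$. We assume the following throughout.

1. The $N^2$ vectors $(h_{i,n,k})_{k\le N}$ are mutually independent.
2. All $X_{n,k}$ have the same continuous distribution function $F$, which does not depend on $N$. The scales satisfy $0<\rho_{\min}\le\rho_n\le\rho_{\max}$ for fixed bounds.
3. Each sequence $(X_{n,k})_k$ is $m$-dependent: subfamilies whose index sets are more than $m$ apart are independent.
4. Each $g_{i,n,k}$ is almost surely positive, and its law does not depend on $k$.

This is the setting in which the proofs of [1] work. We make explicit the joint independence, the common normalized law and the control of the scales. Joint laws may vary with the link and with $N$.

A choice of the laws of the cross gains for every $N$ is an *interference regime*. Put $q=m+1$. In *block fading*, the REs form consecutive blocks of length $q$, the last possibly shorter. The gain $X_{n,k}$ is constant on each block and independent between blocks. For $m=0$ this is the independent channel.

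### B. Performance

In an allocation $\mathbf a$, user $n$ transmits on RE $a_n$ and measures $I_{n,k}=\sum_{i\ne n:\,a_i=k}g_{i,n,k}$ on RE $k$. For weights with fixed bounds $0<w_{\min}\le w_n\le w_{\max}$, let

$$W(\mathbf a)=\sum_n w_n\log_2\Big(1+\frac{\rho_nX_{n,a_n}}{1+I_{n,a_n}}\Big),\qquad W^*=\max_{\mathbf a}W(\mathbf a).$$

Set $f_n(x)=w_n\log_2(1+\rho_nx)$ and $\chi=w_{\max}\rho_{\max}/(w_{\min}\rho_{\min})$. For some constants $c,C>0$ and all $n,i$,

$$\frac{c}{1+x}\le f_n'(x)\le\frac{C}{1+x},\qquad f_n(x)\le\chi f_i(x).\tag{1}$$

**Definition II.2.** Let $\bar F=1-F$ and $Q(t)=\min\{x\ge0:\bar F(x)\le1/t\}$. The *rate quantile function* is

$$U(t)=\ln(1+Q(t)).$$

It is *slowly varying* if $U(2t)/U(t)\to1$ as $t\to\infty$.

By continuity, $\bar F(Q(t))=1/t$ for $t\ge1$, so $U$ is strictly increasing there. The *saturated regime* is the one in which every $g_{i,n,k}$ equals $NQ(N^3)$.

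## III. The M-Frequency-Selective Interference Game

**Definition III.1** ([1]). Let $1\le M\le N$, and let $X_{n,(N-M+1)}$ be the $M$-th largest gain of user $n$. Its *list* is $\mathcal M_n=\{k:X_{n,k}\ge X_{n,(N-M+1)}\}$. In the M-FSIG, its utility is

$$u_n(\mathbf a)=\log_2\Big(1+\frac{\rho_nX_{n,(N-M+1)}}{1+I_{n,a_n}}\Big)$$

if $a_n\in\mathcal M_n$, and zero otherwise.

Thus $\mathbf a$ is a PNE exactly when every $a_n$ lies in $\mathcal M_n$ and minimizes $I_{n,k}$ over that list. The PPoA is $W^*$ divided by the least value of $W$ at a PNE. We set it to infinity if there is no PNE. A user is *sharing* if someone else uses its RE.

### A. Asymptotic Conventions

The parameter $M$ may depend on $N$, and $N$ is always taken large. "W.h.p." means with probability tending to one as $N\to\infty$. A term $o_P(1)$ tends to zero in probability. A term $o_M(1)$ is arbitrarily small when $M$ is large and then $N$ is large.

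Except in Theorem VI.1(3), we assume $M\ge M_0$, where $M_0$ is sufficiently large and depends only on $m$. The positive constants $c,C$ depend only on $m$. In estimates of rates they may also depend on the bounds for $w_n$ and $\rho_n$.

We use McDiarmid's inequality [13]. Suppose $Y$ is a function of $s$ independent variables and changes by at most $\Delta$ when one of them changes. Then each of $\Pr(Y\ge\mathbb EY+y)$ and $\Pr(Y\le\mathbb EY-y)$ is at most $\exp(-2y^2/(s\Delta^2))$.

### B. The Bipartite Graph of Users and Resources

The graph $B_M$ joins each user to its listed REs. As in [1], split the REs into residue classes $\mathcal C_1,\dots,\mathcal C_q$ modulo $q$. The variables $V_{n,k}=\bar F(X_{n,k})$ are uniform on $[0,1]$ and independent within a class. Smaller values mean better REs.

Let $L=\lfloor(1-2M^{-1/3})M/q\rfloor$ and $\ell=\lceil L/2\rceil\ge M/(3q)$. Let $\mathcal A_{n,j}$ consist of the $L$ best REs of user $n$ in $\mathcal C_j$, and let $\mathcal A'_{n,j}$ consist of the $\ell$ worst among these. Each is a uniformly random subset of $\mathcal C_j$ of its size. Call $n$ *typical* if $\mathcal A_{n,j}\subseteq\mathcal M_n$ for all $j$ and $V_{n,k}\le2M/N$ for all $k\in\mathcal M_n$.

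Almost surely there are no ties within a class, and a listed RE is among the $M$ best of its class. So for every $M\ge1$,

$$M\le|\mathcal M_n|\le M+m,\qquad\Pr(k\in\mathcal M_n)\le2qM/N.\tag{2}$$

**Lemma III.2.**

1. Every user $n$ has a class $j$ with $\mathcal A_{n,j}\subseteq\mathcal M_n$.
2. W.h.p. at most $N/M^7$ users are atypical, and none are if $M>\ln^4N$.
3. W.h.p., for all sets $T$ of users and $T'$ of REs with $|T||T'|\ge6q^2N^2/M$, some $\mathcal A'_{n,j}$ with $n\in T$ meets $T'$.

*Proof.* Some class contains at least $M/q\ge L$ listed REs. This gives Part 1.

For $v\le1$, the number of $k\in\mathcal C_j$ with $V_{n,k}\le v$ is binomial, with mean within one of $vN/q$. By Chernoff's bound, the following holds in all classes except with probability $Ce^{-cM^{1/3}}$. At $v=(1-M^{-1/3})M/N$ the count lies in $[L,M/q]$. At $v=2M/N$, if this is below one, the count is at least $M/q$. These properties make $n$ typical.

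Users are independent, so Chebyshev's inequality bounds the probability of more than $N/M^7$ atypical users by $CM^{14}e^{-cM^{1/3}}/N=O(1/N)$. For $M>\ln^4N$, a union bound shows that w.h.p. there are none.

In Part 3, some class $j$ contains at least $|T'|/q$ elements of $T'$. All the sets $\mathcal A'_{n,j}$ with $n\in T$ avoid them with probability at most $\exp(-\ell|T||T'|/(qN))\le e^{-2N}$. There are at most $4^N$ pairs $(T,T')$. ∎

## IV. The M-FSIG Has Pure Equilibria Even with Lists of Constant Length

Let $\nu=1/(32q)$. Call $k\in\mathcal M_n$ *modest* for $n$ if $V_{n,k}>\nu M/N$ or $k\in\mathcal A'_{n,j}$ for some $j$. Our equilibrium uses only modest REs. This extra property will give the converse part of the main theorem.

**Theorem IV.1** (Existence). There is $M_0=M_0(m)$ such that, for $M_0\le M\le N$, every $F$ and every interference regime, the M-FSIG w.h.p. has a PNE in which each user is on a modest RE.

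The idea is to make slightly more users share than is necessary. This leaves spare REs, so the others can be matched. The sharing users are placed in the following structures. Let $\mathcal N_1$ be the first $\lfloor N/2\rfloor$ users and $\mathcal N_2$ the rest.

**Definition IV.2.** A *cell centered at $k$* is an assignment of some users of $\mathcal N_1$ to REs with these properties.

1. Each member $n$ is on an RE $k'\in\mathcal M_n$ with $V_{n,k'}>\nu M/N$.
2. Between $2$ and $4m+2$ members are sharing, and all of them list $k$.
3. The set of occupied REs is the union of the lists of the sharing members.
4. When only the members transmit, each of them plays a best response.

Two cells are *compatible* if no user in the network lists an RE from both.

A cell has more users than REs. Compatible cells have disjoint users and disjoint REs. The next lemma arranges users on the REs that their lists have in common.

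**Lemma IV.3.** There is $R_0=R_0(m)$ with the following property. Given real numbers $g_{i,n}$ for the ordered pairs of $R_0$ users, and given $1\le r\le2m+1$, some of the users can be placed on $r$ REs so that:

1. Every RE holds one or two users, and at least one holds two.
2. Whenever $n$ shares with $i$, each other RE holds a user $i'$ with $g_{i',n}\ge g_{i,n}$.

*Proof.* Each user $n$ ranks the others by loudness $g_{i,n}$, breaking ties arbitrarily. Arrange the users on a line. Color each triple with three bits, recording for each of its members which of the other two is louder. By Ramsey's theorem [14], if $R_0$ is large enough there are users $v_1<\dots<v_{4m+3}$ all of whose triples have the same color.

Among these users, the color answers three questions uniformly. Of two users on one's right, is the farther louder? Of two on one's left, is the farther louder? Is a user on the right louder than a user on the left?

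*Case 1: the right is louder than the left, and on the right the farther is louder.* Put $v_1,v_2$ together, and put $v_3,\dots,v_{r+1}$ alone on the other REs. Both sharing users hear every single user more loudly than their partner.

*Case 2: the mirror image of Case 1.* Use the mirror placement.

*Case 3: neither case holds.* Put $v_a$ and $v_{a+r}$ on RE $a$, for $a=1,\dots,r$. Consider $v_a$ and another RE $b$.

If $b>a$, then $v_a<v_b<v_{a+r}<v_{b+r}$. Loudness is monotone on the right, so one of $v_b,v_{b+r}$ is louder than the partner $v_{a+r}$.

If $b<a$, then $v_b<v_a<v_{b+r}<v_{a+r}$. Since Case 1 fails, either the left is louder than the right, or on the right the nearer is louder. Again one of $v_b,v_{b+r}$ is louder than the partner.

The argument for $v_{a+r}$ is the mirror image and uses the failure of Case 2. ∎

**Lemma IV.4.** If $M_0\le M\le\ln^4N$, then w.h.p. there are $\lceil N/M^7\rceil$ pairwise compatible cells, and no two lists have three common REs in one class.

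*Proof.* See Appendix A. ∎

Let $z=\lceil N/M^7\rceil$ if $M\le\ln^4N$, and let $z=0$ otherwise.

**Lemma IV.5.** W.h.p., for every family of $z$ pairwise compatible cells, the users outside the cells can be matched to distinct modest REs outside the cells.

*Proof.* See Appendix B. ∎

Theorem IV.1 follows by combining the cells with this matching. A matched user is alone on a listed RE and has maximal utility, as does a non-sharing cell member. A sharing member plays a best response by Definition IV.2, because no outsider transmits on its list.

## V. The M-FSIG Is Asymptotically Optimal Exactly Under a Quantile Condition

**Theorem V.1** (Main Theorem). Assume the model of Section II, with any interference regime, and let $M\to\infty$ with $M\le N$. The PPoA of the M-FSIG tends to one in probability if and only if

$$\lim_{N\to\infty}\frac{U(N/M)}{U(N)}=1.\tag{3}$$

A sequence $M\to\infty$ satisfying (3) exists if and only if $U$ is slowly varying.

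*Proof.* Suppose (3) holds. By Lemma V.4, $U$ is slowly varying and $U(N/(2M))/U(N)\to1$. W.h.p. a PNE exists (Theorem IV.1) and every PNE has $O(N\ln M/M)=o(N)$ sharing users (Corollary V.3). Proposition V.5 then shows that the PPoA tends to one.

Conversely, suppose the PPoA tends to one. Proposition V.6 gives $U(N/(\nu M))/U(N)\to1$, and Lemma V.4 gives (3).

For the last claim, Lemma V.4 shows that slow variation is necessary. If $U$ is slowly varying, then (3) holds for every constant $M$, and hence for $M$ growing slowly enough. ∎

Table I evaluates the condition. Its first row includes every $M\to\infty$ with $M\le N^{1-\delta}$ for a fixed $\delta>0$, and in particular the choice made in [1].

**Table I.** Condition (3) for common tails. Here $c_F>0$ depends on $F$.

| Tail of $F$ | Growth of $U(t)$ | Condition (3) |
|---|---|---|
| Exponentially-dominated (Rayleigh, Rician, Nakagami) | $c_F\ln\ln t$ | $\ln\ln(N/M)\sim\ln\ln N$ |
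| Log-normal | $c_F\sqrt{\ln t}$ | $M=N^{o(1)}$ |
| Power law | $c_F\ln t$ | $M=N^{o(1)}$ |
| Bounded support | $c_F$ | $M=o(N)$ |

The next two subsections supply the results used in the proof.

### A. Asymptotic Structure of the Equilibria

**Lemma V.2.** Let $b\in\{1,2\}$ and $\varepsilon>0$, and let $M$ exceed a constant depending on $m$ and $\varepsilon$. W.h.p., whenever no user of a set $S$ lists an RE of a set $E$ and $|S|\le b|E|$, we have

$$|S|\le(bq+1+\varepsilon)\,N\ln M/M.$$

*Proof.* Put $s=\lceil(bq+1+\varepsilon/2)N\ln M/M\rceil$ and $t=\lceil s/(bq)\rceil$. By Lemma III.2(2), a violating pair contains $s$ typical users and $t$ REs of one class $j$. The sets $\mathcal A_{n,j}$ of these users avoid these REs. Such a configuration exists with probability at most

$$q\binom Ns\binom Nt\exp\Big(-\frac{Lst}{N/q+1}\Big).$$

Since $s,t\ge eN/M$, the product of the binomial coefficients is at most $M^{s+t}\le M^{(bq+1)t}$. For large $M$ we have $Ls/(N/q+1)\ge(bq+1+\varepsilon/4)\ln M$. The bound is therefore at most $qM^{-\varepsilon t/4}$. It tends to zero, because $t\ln M\ge N\ln^2M/M\ge\ln^2N$. ∎

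**Corollary V.3.** Let $\varepsilon>0$, and let $M$ exceed a constant depending on $m$ and $\varepsilon$. W.h.p. the following hold.

1. Every PNE has at most $(2m+3+\varepsilon)N\ln M/M$ sharing users.
2. Start with all users on listed REs. Let them play best responses one at a time, in any order, staying put when already at a best response. Once every user has had a turn, there are always at most $(2m+4+\varepsilon)N\ln M/M$ sharing users.

*Proof.* Let $E$ be the set of empty REs. Since there are equally many users and REs, the number of sharing users lies between $|E|$ and $2|E|$. In a PNE no sharing user lists an empty RE. Part 1 is therefore Lemma V.2 with $b=2$.

In Part 2, a user who is alone never moves, so $E$ can only shrink. On each occupied RE, discard the user whose latest turn was earliest. Exactly $|E|$ users remain. Each of them chose an RE occupied by someone else at its latest turn. It thus listed no empty RE then, and lists none now. Apply Lemma V.2 with $b=1$ and $\varepsilon/2$. ∎

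By Part 2 and Proposition V.5 below, if $M\to\infty$ and (3) holds, one pass of sequential best responses already gives asymptotically optimal performance. It remains so whether or not the play reaches a PNE.

### B. Asymptotic Performance of the Equilibria

**Lemma V.4.** If $\lambda_N\to\infty$ and $U(N/\lambda_N)/U(N)\to1$, then $U$ is slowly varying, and $U(aN/\lambda_N)/U(N)\to1$ for every fixed $a>0$.

*Proof.* For large $t$ and $N=\lceil2t\rceil$, monotonicity gives $U(t)/U(2t)\ge U(N/\lambda_N)/U(N)\to1$. Since $U$ is strictly increasing on $[1,\infty)$, the hypothesis also forces $N/\lambda_N\to\infty$. Slow variation now absorbs the factor $a$. ∎

**Proposition V.5.** Let $U$ be slowly varying, and let $\sigma(\mathbf a)$ be the fraction of sharing users in $\mathbf a$. The following hold uniformly in $\mathbf a$.

1. If $U(N/(2M))/U(N)\to1$ and all users are on listed REs, then
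$$W(\mathbf a)/W^*\ge1-\chi\big(\sigma(\mathbf a)+M^{-7}\big)-o_P(1).$$
2. In the saturated regime, every allocation satisfies
$$W(\mathbf a)/W^*\le1-\sigma(\mathbf a)/\chi+o_P(1).$$

**Proposition V.6.** If $M\to\infty$ and the PPoA tends to one in probability, then $U(N/(\nu M))/U(N)\to1$.

*Proofs.* See Appendix C. ∎

## VI. Constant Lists Lose a Fraction of Order $\ln M/M$

**Theorem VI.1.** Let $U$ be slowly varying, let $\varepsilon>0$, and let $M$ be fixed as $N\to\infty$. There is $M_1=M_1(m,\chi,\varepsilon)$ such that each of the following holds w.h.p.

1. If $M\ge M_1$, then in any interference regime
$$\mathrm{PPoA}\le1+\chi(2m+3+\varepsilon)\frac{\ln M}{M}.$$
2. If $M\ge M_1$, then for block fading in the saturated regime
$$\mathrm{PPoA}\ge1+\chi^{-1}(2m+3-\varepsilon)\frac{\ln M}{M}.$$
3. For every $M\ge1$, in the saturated regime, $\mathrm{PPoA}\ge1+e^{-3qM}/(3\chi)$.

For equal weights and SNR scales we have $\chi=1$, so the constant $2m+3$ is the best possible. Part 3 shows that the hypothesis $M\to\infty$ cannot be removed from Theorem V.1. Part 2 rests on the next lemma.

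**Lemma VI.2.** Let $\varepsilon>0$, and let $M$ be fixed and large in terms of $m$ and $\varepsilon$. For block fading in the saturated regime, w.h.p. some PNE has at least $(2m+3-\varepsilon)N\ln M/M$ sharing users.

*Proof.* See Appendix D. ∎

*Proof of Theorem VI.1.* For fixed $M$, slow variation gives $U(N/(2M))/U(N)\to1$. Part 1 follows from Theorem IV.1, Corollary V.3(1) with $\varepsilon/2$, and Proposition V.5(1). Part 2 follows from Lemma VI.2 with $\varepsilon/2$ and Proposition V.5(2).

By (2), the expected number of REs on no list is at least $N(1-2qM/N)^N\ge Ne^{-3qM}$. Changing one list changes this number by at most $M+m$. By McDiarmid's inequality it is w.h.p. at least $Ne^{-3qM}/2$. Every PNE has at least that many sharing users, and Proposition V.5(2) gives Part 3. ∎

## VII. Conclusion

The M-FSIG does not need a perfect matching. In the model of Section II it has pure equilibria w.h.p. once the lists exceed a constant length. For growing lists, one quantile ratio decides whether all its equilibria are asymptotically optimal, and the answer is the same in every interference regime.

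Our constant $M_0(m)$ comes from Ramsey's theorem and is far too large to serve as a design value. Its true size remains open. We have also not treated $m$ growing with $N$, or proved convergence of the fictitious play algorithm of [1].

## Appendix A: Proof of Lemma IV.4

Throughout, $M_0\le M\le\ln^4N$, and lists have size at most $2M$.

### A. Three Estimates

Let $\mathcal J_k$ be the set of REs $k'$ with $|k'-k|\le m$. Say that $n$ *offers* $k$ if $k\in\mathcal M_n$ and $V_{n,k'}>\nu M/N$ for all $k'\in\mathcal J_k$.

The event $V_{n,k}\le M/(4N)$ is independent of the values outside $\mathcal J_k$. By Markov's inequality, with probability at least $1/2$ fewer than $M/2$ of those values are at most $M/(4N)$. Together these events imply $k\in\mathcal M_n$, since $M/2+2m+1\le M$. Hence

$$\Pr(n\text{ offers }k)\ge\frac{M}{8N}-(2m+1)\frac{\nu M}{N}\ge\frac{M}{16N}.\tag{4}$$

Next let $k'\notin\mathcal J_k$ and $p=\ln^5N/N$. By Chernoff's bound within one class, all listed REs have $V$-value at most $p$, except with probability $e^{-c\ln^5N}$. Thus $\Pr(k,k'\in\mathcal M_n)\le2p^2$, and (4) gives

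$$\Pr(k'\in\mathcal M_n\mid n\text{ offers }k)\le\frac{32\ln^{10}N}{MN}.\tag{5}$$

Finally, fix a set of at most $2M$ REs. Since listed REs are among the $M$ best of their class,

$$\Pr(\mathcal M_n\text{ contains three of them from one class})\le(2M)^3(2qM/N)^3.\tag{6}$$

Apply (6) with the fixed set equal to another user's list, and sum over pairs of users. The total is $O(M^6/N)=o(1)$, which proves the second assertion of the lemma.

### B. A Given RE Is the Center of a Cell with Constant Probability

Fix $k$. Put $R=4^mR_0$, $\kappa_0=(2q)^{-R_0}$ and $\eta=\kappa_0/(8qR^2)$. For $n\in\mathcal N_1$, average the laws of $g_{i,n,k}$ over $i\in\mathcal N_1\setminus\{n\}$. Choose a quantile $\theta_n$ of this average law such that

$$\Pr(g>\theta_n)\le\eta\le\Pr(g\ge\theta_n).\tag{7}$$

The average law, and hence $\theta_n$, is the same for every RE.

For a set $\mathcal T\subseteq\mathcal N_1$ of $R$ users, consider four failure events.

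- **(a)** We have $g_{i,n,k'}>\theta_n$ for some distinct $i,n\in\mathcal T$ and some $k'\in\mathcal J_k$.
- **(b)** Two members of $\mathcal T$ list a common RE outside $\mathcal J_k$.
- **(c)** Some pair $(n,k')$ with $n\in\mathcal T$ and $k'\in\mathcal M_n\setminus\mathcal J_k$ has fewer than $2qR$ candidates. A *candidate* is a user $i\in\mathcal N_1\setminus\mathcal T$ who offers $k'$ and has $g_{i,n,k'}\ge\theta_n$.
- **(d)** Some user outside $\mathcal T$ has more than $2q$ listed REs in common with a member of $\mathcal T$.

Averaged over $\mathcal T$, the probability of (a) is at most $2qR^2\eta=\kappa_0/4$. So for at least half of the sets it is at most $\kappa_0/2$. Fix such a set, and condition on all its members offering $k$. This affects only their direct gain vectors, which remain independent of one another.

By (5) and (6), events (b) and (d) have probability $o(1)$. Given the members' lists, the number of candidates for a pair $(n,k')$ is a sum of independent indicators. By (4) and (7), its mean is at least

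$$\frac{M}{16N}\big(\eta(|\mathcal N_1|-1)-R\big)\ge\frac{\eta M}{40}.$$

Chernoff's bound gives (c) probability at most $2MRe^{-cM}\le\kappa_0/8$.

There are at most $4^m$ possible sets $\mathcal M_n\cap\mathcal J_k$ containing $k$. Using the direct gains only, select $R_0$ members for which this is the same set $\mathcal H$. Apply Lemma IV.3 with $r=|\mathcal H|$ to the numbers $g_{i,n,k}$. Some placement on $\mathcal H$ always satisfies its conclusion, and there are at most $(2q)^{R_0}$ placements. Hence one placement $\phi$, chosen from the laws of the cross gains and not from their values, satisfies it with probability at least $\kappa_0$.

By Parts 1 and 4 of Definition II.1, the arrays $(g_{i,n,\phi(i)})$ and $(g_{i,n,k})$, indexed by ordered pairs of placed users, have the same joint law. So with probability at least $\kappa_0$, no sharing user of $\phi$ finds less interference elsewhere in $\mathcal H$ under the true gains. With probability at least $\kappa_0/4$, this holds and none of (a)–(d) occurs. We then call $\mathcal T$ *successful*.

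Suppose $\mathcal T$ is successful. Since (b) does not occur, each RE outside $\mathcal H$ is listed by at most one sharing user of $\phi$. Each RE that is so listed has at least $2qR$ candidates. Since (d) does not occur, a user is a candidate for at most $2qR$ of these REs. Hall's theorem assigns distinct candidates to all of them.

A sharing user $n$ now hears at most $\theta_n$ on its own RE and at least $\theta_n$ on each listed RE outside $\mathcal H$. It therefore plays a best response. The definition of an offer gives Part 1 of Definition IV.2, so we have built a cell centered at $k$.

Now remove the conditioning. Let $J$ count the sets $\mathcal T$ whose members all offer $k$ and which are successful. Then

$$\mathbb EJ\ge\frac12\binom{|\mathcal N_1|}{R}\Big(\frac{M}{16N}\Big)^R\frac{\kappa_0}{4}\ge cM^R.$$

Also $J\le(\deg k)^R$. The degree of $k$ in $B_M$ is a sum of independent indicators with mean at most $2qM$, so $\mathbb EJ^2\le CM^{2R}$. By the Cauchy–Schwarz inequality, $\Pr(J>0)\ge\kappa$ for some $\kappa=\kappa(m)>0$.

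### C. Many Compatible Cells

Every RE of a cell is within distance two of its center in $B_M$. So the centers of incompatible cells are within distance six. Call two distinct REs at distance at most six *close*.

By (2) and independence between users, the expected number of paths of length $2j$ from a given RE is at most $(2qM\cdot2M)^j$. The expected number of close pairs is thus at most $CNM^6$.

Let $Z$ be the largest number of pairwise compatible cells. Keep each RE that is a center independently with probability $\pi=\kappa/(2CM^6)$, and delete one RE from each close pair that was kept. Choosing one cell at each remaining center gives

$$\mathbb EZ\ge\pi\kappa N-\pi^2CNM^6\ge cN/M^6.$$

The variable $Z$ is a function of the independent variables $\xi_n=\big((X_{n,k})_k,(g_{i,n,k})_{i,k}\big)$. Whether an assignment is a cell depends only on the variables of its members. When $\xi_n$ changes, remove from an optimal family the cell containing $n$, if any, and the at most $2M$ cells meeting its new list. The rest remain compatible cells. So $Z$ changes by at most $2M+1$, and McDiarmid's inequality gives

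$$\Pr(Z\le\mathbb EZ/2)\le e^{-cN/M^{14}}\to0.$$

Finally, $\mathbb EZ/2\ge\lceil N/M^7\rceil$ for $M\ge M_0$. ∎

## Appendix B: Proof of Lemma IV.5

Assume the events of Lemma III.2 and, if $M\le\ln^4N$, those of Lemma IV.4. At most $z$ users are then atypical.

Let $\mathcal V$ be the set of users outside the cells, so that $\mathcal N_2\subseteq\mathcal V$. Call an RE *free* if it is outside the cells. There are at least $|\mathcal V|+z$ free REs.

For $T\subseteq\mathcal V$, let $\Gamma(T)$ be the set of free REs that are modest for some user of $T$. If the matching does not exist, Hall's theorem gives a set $T$ with $|\Gamma(T)|<|T|=t$. In each case below this implies an unlikely event that does not refer to the cells.

*Case 1: $t\le N/(4q)$.* Each $n\in T$ has a class $j$ with $\mathcal A'_{n,j}\subseteq\mathcal M_n$. Its list meets at most one cell, and that cell is covered by at most $4m+2$ other lists. Each of these contains at most two elements of $\mathcal A'_{n,j}$. With $u=8m+4$, all but at most $u$ elements of $\mathcal A'_{n,j}$ therefore lie in $\Gamma(T)$.

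Enlarge $\Gamma(T)$ to size $t$ and put $y_t=2qt/N\le1/2$. A union bound over the two sets and the users' classes bounds the probability by

$$\sum_{t\le N/(4q)}\binom Nt^2\big(q\ell^uy_t^{\ell-u}\big)^t\le\sum_{t\le N/(4q)}\big(4e^2q^3\ell^uy_t^{\ell-u-2}\big)^t\le\sum_{t\le N/(4q)}y_t^t\le\frac{8q}{N}.$$

The middle inequality holds because $\ell$ is large.

*Case 2: $t>N/(4q)$.* Let $T'$ be the set of free REs outside $\Gamma(T)$. Then

$$|T'|>z+|\mathcal V\setminus T|.\tag{8}$$

At least $N/(8q)$ users of $T$ are typical, and their sets $\mathcal A'_{n,j}$ avoid $T'$. Lemma III.2(3) gives $|T'|<48q^3N/M$.

Choose a class $j$ such that $T''=T'\cap\mathcal C_j$ has size $\tau\ge|T'|/q>z/q$. A user of $\mathcal N_2$ whose set $\mathcal A'_{n,j}$ meets $T''$ is atypical or lies in $\mathcal V\setminus T$. By (8) there are fewer than $q\tau\le N/4$ such users. After excluding $q\tau$ users, at least $N/4$ users of $\mathcal N_2$ remain, and all their sets $\mathcal A'_{n,j}$ avoid $T''$. The probability is at most

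$$q\sum_{z/q<\tau\le N/(4q)}\binom N\tau\binom N{q\tau}e^{-\ell\tau/4}\le q\sum_{\tau>z/q}\Big[(eN/\tau)^{q+1}e^{-\ell/4}\Big]^\tau.$$

If $M\le\ln^4N$, then $N/\tau\le qM^7$. Otherwise $N/\tau\le N\le e^{M^{1/4}}$. In both cases the bracket is at most $e^{-\ell/8}$. The sum tends to zero, because $z\to\infty$ in the first case and $\ell\to\infty$ in the second. ∎

## Appendix C: Proofs of the Performance Bounds

We compare with the greedy allocation studied in [7]. Users $1,\dots,N$ in turn take their best unused RE. Let $G_n$ be the gain that user $n$ obtains. There is no interference, so $W^*\ge\sum_nf_n(G_n)$.

The set available to user $n$ is independent of its gains and contains at least $(N-n+1)/q$ REs of one class. Hence $\Pr(G_n\le x)\le e^{-(N-n+1)\bar F(x)/q}$. Summing gives

$$\sum_n\Pr(G_n\le x)\le\frac{q}{\bar F(x)},\qquad\sum_n\Pr(G_n>x)\ge cN\min\{1,N\bar F(x)\}.\tag{9}$$

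For $X_n^*=\max_kX_{n,k}$, the union bound gives

$$\Pr(X_n^*>x)\le\min\{1,N\bar F(x)\}.\tag{10}$$

### A. Proof of Proposition V.5

Let $v_n=f_n(Q(N))$ and $W_0=\sum_nv_n$. By (1), $W_0$ is of order $NU(N)$, and

$$W_0/(\chi N)\le v_n\le\chi W_0/N.\tag{11}$$

Fix $0<\delta<1/2$. For large $N$ we have $U(2t)\le(1+\delta)U(t)$ for all $t\ge N$. By (1) and (10),

$$\mathbb E\big(f_n(X_n^*)-v_n\big)^+\le C\int_{Q(N)}^\infty\frac{N\bar F(x)}{1+x}\,dx\le C\sum_{j\ge0}2^{-j}\big(U(2^{j+1}N)-U(2^jN)\big)\le C\delta U(N).$$

Since $\delta$ is arbitrary,

$$\sum_n\big(f_n(X_n^*)-v_n\big)^+=o_P(1)W_0.\tag{12}$$

For fixed $\Lambda>1$, (9) shows that on average at most $qN/\Lambda$ users have $G_n\le Q(N/\Lambda)$. Since $U(N/\Lambda)\sim U(N)$,

$$\mathbb E\sum_n\big(v_n-f_n(G_n)\big)^+\le(C/\Lambda+o(1))W_0.$$

As $\Lambda$ is arbitrary, this and (12) give $W^*=(1+o_P(1))W_0$.

In Part 1, a typical non-sharing user contributes at least $f_n(Q(N/(2M)))$. By (1) this is $(1-o(1))v_n$, uniformly in $n$. Lemma III.2(2) and (11) finish the proof.

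In Part 2, all $X_{n,k}$ are at most $Q(N^3)$ with probability at least $1-1/N$. The sharing users then contribute $O(1)$ in total. By (11) and (12), the others contribute at most $(1-\sigma(\mathbf a)/\chi+o_P(1))W_0$. ∎

### B. Proof of Proposition V.6

No moment of $F$ is assumed, so we truncate. Let

$$x_1=Q\big(N/(\nu M)\big),\qquad x_2=Q(N^{3/2}),\qquad\mu=\int_0^{x_2}\frac{\min\{1,N\bar F(x)\}}{1+x}\,dx.$$

Then $\ln(1+x_1)\le U(N)\le\mu$ and $\ln(1+x_2)\le\sqrt N\mu$. Let $\hat X_n$ be the largest gain of user $n$ on a modest RE. With $\tilde f_n(x)=f_n(\min\{x,x_2\})$, define

$$\Phi=\sum_n\tilde f_n(\hat X_n),\qquad\Psi=\sum_n\tilde f_n(G_n),\qquad\Sigma=\sum_n\tilde f_n(X_n^*).$$

Both $\Phi$ and $\Psi$ are at most $\Sigma$. By (1) and (10), $\mathbb E\Sigma\le CN\mu$. The summands of $\Sigma$ are independent and at most $C\sqrt N\mu$, so $\mathbb E\Sigma^2\le C(N\mu)^2$.

Suppose $x\ge x_1$ and $\hat X_n>x$. The modest RE in question has $V_{n,k}\le\bar F(x)\le\nu M/N$, so it lies in some $\mathcal A'_{n,j}$. That class then has at least $\ell$ gains above $x$. Since $e\nu M/\ell\le3e/32<1/2$,

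$$\Pr(\hat X_n>x)\le q\Big(\frac{eN\bar F(x)}{\ell}\Big)^\ell\le q2^{1-\ell}\min\{1,N\bar F(x)\}.\tag{13}$$

The first bound, at $x=x_2$, shows that w.h.p. all $\hat X_n\le x_2$.

Thus w.h.p. the PNE of Theorem IV.1 has $W\le\Phi$, while $W^*\ge\Psi$. The hypothesis on the PPoA gives $(\Psi-\Phi)^+\le o_P(1)\Sigma$. So $(\Psi-\Phi)^+/(N\mu)$ tends to zero in probability and has a bounded second moment. Its mean therefore tends to zero, and

$$\mathbb E\Psi-\mathbb E\Phi\le o(N\mu).\tag{14}$$

On the other hand,

$$\mathbb E\Psi-\mathbb E\Phi=\sum_n\int_0^{x_2}\big(\Pr(G_n>x)-\Pr(\hat X_n>x)\big)f_n'(x)\,dx.$$

By (1) and the first bound in (9), the range $[0,x_1]$ contributes at least $-C(N/M)\ln(1+x_1)=-o(N\mu)$. By (1), the second bound in (9), and (13) with $\ell\to\infty$, the range $[x_1,x_2]$ contributes at least $cN(\mu-\ln(1+x_1))$. Comparing with (14) gives

$$U\big(N/(\nu M)\big)=\ln(1+x_1)\ge(1-o(1))\mu\ge(1-o(1))U(N).$$

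Monotonicity gives $U(N/(\nu M))\le U(N)$, which completes the proof. ∎

## Appendix D: Proof of Lemma VI.2

Fix a small $\delta>0$ and a large constant $M$. Put

$$t=\Big\lfloor(1-\delta)\frac{2q+1}{2q}\cdot\frac{N\ln M}{M}\Big\rfloor,\qquad s=2qt,\qquad h=\lfloor M^{1-\delta/2}\rfloor.$$

### A. Many Users Avoid Many Blocks

This step follows the method of [11] and [12]. There are $B=\lceil N/q\rceil$ blocks. Each list is contained in the user's $d=\lceil M/q\rceil+1$ best blocks, which form a uniformly random $d$-set. A user *avoids* a set of blocks if its $d$-set is disjoint from it. For $a$ given blocks this has probability

$$\pi(a)=\prod_{j=0}^{a-1}\Big(1-\frac{d}{B-j}\Big).$$

Fix $s$ disjoint groups of $h$ users and $t$ disjoint groups of $h$ full blocks. There is room for them when $M$ is large. A *selection* takes one element from each group. Let $\Xi$ count the selections in which all chosen users avoid the chosen blocks.

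Two independent uniform selections have $\alpha\sim\mathrm{Bin}(s,1/h)$ common users and, independently, $\beta\sim\mathrm{Bin}(t,1/h)$ common blocks. The factors of $\pi$ decrease, so

$$\frac{\pi(2t-\beta)}{\pi(t)^2}\le\frac{\pi(t-\beta)}{\pi(t)}\le e^{\lambda\beta},\qquad\lambda=-\ln\Big(1-\frac d{B-t}\Big)=(1+o_M(1))\frac MN.$$

Since $\alpha\le s$ and $\beta\le t$, we have $\alpha\beta\le\frac{st}{s+t}(\alpha+\beta)$. For large $M$,

$$\theta:=\exp\Big(\frac{\lambda st}{s+t}\Big)\le M^{1-3\delta/4}\le\delta^2h.$$

Consequently

$$\frac{\mathbb E\Xi^2}{(\mathbb E\Xi)^2}\le\mathbb Ee^{\lambda\alpha\beta}\le\mathbb E\theta^{\alpha+\beta}\le(1+\theta/h)^{s+t}\le e^{2\delta^2s}.$$

Let $Y$ be the maximum, over choices of one block per block group, of the number of user groups containing a user who avoids those blocks. Then $\Pr(Y=s)=\Pr(\Xi>0)\ge e^{-2\delta^2s}$. Changing the gains of one user group changes $Y$ by at most one. McDiarmid's upper tail bound forces $\mathbb EY\ge(1-\delta)s$, and the lower tail bound then gives $Y\ge(1-2\delta)s$ w.h.p.

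We obtain a set $S_0$ of between $(1-2\delta)s$ and $s$ users, and a set $E_0$ of $qt=s/2$ REs that none of them lists.

### B. Pairing and Matching

Let $D=\lceil24q^2N/M\rceil$. By Lemma III.2(3), any $D$ typical users together list more than $3N/4$ REs. Two disjoint groups of that size therefore list more than $N/2$ REs in common.

While $2D$ unpaired typical users remain in $S_0$, we can thus place two of them on a common listed RE not used before. This pairs up a set $S\subseteq S_0$ with $|S|\ge(1-2\delta)s-3D$. Choose $E\subseteq E_0$ with $|E|=|S|/2$.

There remain $N-|S|$ users, and equally many REs that are unused and outside $E$. Take a maximum matching between them in $B_M$, and let $D'$ be the number of unmatched users. By König's theorem, there are sets $T$ and $T'$ of these users and REs with no edge between them and $|T|+|T'|=N-|S|+D'$. Both have size at least $D'$, and one has size at least $N/3$. Removing the atypical users and applying Lemma III.2(3) gives $D'\le D+N/M^7\le2D$.

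### C. Reaching an Exact Equilibrium

Place the unmatched users anywhere on their lists, and let users make improving moves. In the saturated regime, an improving move goes from an RE of load $y$ to a listed RE of load at most $y-2$. It decreases the sum of the squared loads, as in Rosenthal's potential argument [15]. The process therefore ends in a PNE. No occupied RE becomes empty along the way.

A pair of $S$ can be disturbed for the first time in only three ways.

1. *An unmatched user is initially placed on its RE.* This affects at most $D'$ pairs.
2. *One of its users leaves.* The destination must be empty, and it lies outside $E$. At most $D'$ REs outside $E$ are initially empty, so this happens at most $D'$ times.
3. *A user arrives.* That user comes from an RE of load at least four. With $y_k$ the load of RE $k$, this lowers $\sum_k(y_k-3)^+$ by one. The sum is initially at most $D'$, and by convexity no improving move raises it. So this happens at most $D'$ times.

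The final PNE has at least $|S|-6D'\ge(1-2\delta)s-15D$ sharing users. Since $D/s=o_M(1)$ and $2q+1=2m+3$, taking $\delta$ small and $M$ large proves the lemma. ∎
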